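# The Exact Rate of Normal Approximation for Finite Dimensional Distributions of the Empirical Process under Association

Claude

*Autonomous unpublished manuscript*

Key Words: association; kernel estimator; Berry–Esseen bound; optimal rate.

## Abstract

We determine how fast the kernel estimator of the $p$-dimensional marginal distribution function of a stationary associated sequence becomes normal. If the covariances are $O(k^{-a})$, the error over rectangles is, apart from terms due to the bandwidth, $O(n^{1-a/2})$ for $2<a<3$ and $O(n^{-1/2})$ for $a>3$. Examples show that both orders are attained.

## 1. Introduction and Assumptions

Confidence regions for a distribution function rest on a normal approximation, so the accuracy of this approximation matters. For the kernel estimator based on an associated sample, Azevedo and Oliveira (n.d., Theorem 13), extending Azevedo and Oliveira (2000), proved asymptotic normality of the finite dimensional distributions when $\sum_n n\,\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$. They explored the speed of convergence by simulation. The cube root comes from an inequality for covariances of indicators. Demichev (2014) found an optimal inequality of this kind and derived a central limit theorem from it. Our concern is the rate, and we claim no novelty for convergence alone.

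Rates for associated sums go back to Wood (1983). Birkel (1988) and Bulinski (1995) reached $n^{-1/2}\log n$ for exponentially decreasing covariances. Louhichi (2001) obtained slower rates under polynomial decrease, and Goldstein and Wiroonsri (2018) treated vectors in a smooth metric. Cai and Roussas (1999) gave Berry–Esseen bounds for the one-dimensional kernel estimator. Sharp dependence conditions are known for Bernoulli shifts (Jirak (2026)), but these concern coupling coefficients rather than covariances.

This note finds the optimal exponent for every polynomial decrease $k^{-a}$ with $a>2$. Theorem 9 gives the rate $n^{-\min(a-2,1)/2}$, without logarithmic factors, for $a\ne3$, and Section 5 shows that it cannot be improved. At $a=3$ we obtain only $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. For $a<4$ these rates cannot follow from a general theorem on bounded associated sums that uses only the covariance decay of the summands (Remark 15).

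**Definition 1 (Esary et al. (1967))** *A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.*

Write $\mathbf X_i=(X_{i+1},\dots,X_{i+p})$ and let $\mathbf F_p$ be its distribution function. Given any $p$-variate distribution function $\mathbf U$ and bandwidths $h_n\ge0$, put

$$\widehat F_{n,p}(\mathbf x)=\frac1n\sum_{i=1}^n\mathbf U\Big(\frac{\mathbf x-\mathbf X_i}{h_n}\Big).\tag{1}$$

Here $n$ counts the summands, and $h_n=0$ means the empirical distribution function. Fix $\mathbf x_1,\dots,\mathbf x_s\in\mathbb R^p$. Let $b_n$ and $\Sigma_n$ be the mean and covariance matrix of

$$\widetilde\alpha_n=\sqrt n\,\big(\widehat F_{n,p}(\mathbf x_l)-\mathbf F_p(\mathbf x_l)\big)_{l\le s}.$$

The limiting covariance matrix $\Sigma$, which is finite by Theorem 6, has entries

$$\Sigma_{ll'}=\sum_{j\in\mathbb Z}\mathrm{Cov}\big(1_{\{\mathbf X_0\le\mathbf x_l\}},1_{\{\mathbf X_j\le\mathbf x_{l'}\}}\big).$$

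We compare laws through $\Delta(Y,Z)=\sup_A|P(Y\in A)-P(Z\in A)|$, where $A$ runs over the rectangles with sides parallel to the axes. Bounded rectangles give the same supremum.

**Assumptions**

$(B_1)$ $\{X_n\}_{n\in\mathbb Z}$ is strictly stationary, associated and square integrable, and $X_0$ has a bounded density;

$(B_2)$ $\sum_{k\ge m}\mathrm{Cov}(X_0,X_k)=O(m^{1-a})$ for some $a>2$;

$(B_3)$ $h_n\to0$ and $\Sigma$ is nonsingular;

$(B_4)$ $\mathbf U$ has a finite first moment.

**Remark 2** *The condition of Azevedo and Oliveira implies $(B_2)$ with $a=4$, since $\sum_{k\ge m}\mathrm{Cov}(X_0,X_k)\le\big(\sum_{k\ge m}\mathrm{Cov}^{1/3}(X_0,X_k)\big)^3=O(m^{-3})$. We assume no smoothness of the kernel or of the joint distributions.*

In Sections 2 to 4, $(B_1)$ and $(B_2)$ hold with $a\neq3$. The symbol $|\cdot|$ denotes the maximum norm or the cardinality. Positive constants $C,c$ do not depend on $n$, on intervals of indices, on rectangles, or on the members of the classes $\mathcal M,\mathcal D$ below. They may depend on a small parameter $\varepsilon\in(0,1/10)$. In an exponent, $O(\varepsilon)$ is a multiple of $\varepsilon$ whose coefficient depends only on the dimension.

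## 2. The Behavior of the Covariances

We use the following inequality of Newman (1984). If $G,G',\widetilde G,\widetilde G'$ are square integrable functions of an associated vector, and $\widetilde G\pm G$ and $\widetilde G'\pm G'$ are nondecreasing, then

$$|\mathrm{Cov}(G,G')|\le\mathrm{Cov}(\widetilde G,\widetilde G').\tag{2}$$

For complex functions we apply it to real and imaginary parts. In particular, let $|I|\le m$, and let $I'$ be at distance at least $k\geq1$ from $I$. If $G$ and $G'$ are functions of $(\mathbf X_i)_{i\in I}$ and $(\mathbf X_i)_{i\in I'}$, with Lipschitz constants $\lambda,\lambda'$ in each coordinate, then

$$|\mathrm{Cov}(G,G')|\le C\lambda\lambda'\,mk^{1-a}.\tag{3}$$

Put $\gamma=1-a/4\in(\frac14,\frac12)$ if $a<3$, and fix $\gamma\in(\frac1{a+1},\frac14)$ if $a>3$. In both cases

$$Q:=\frac a{1-\gamma}\ge4,\qquad Q\gamma=Q-a>1,\qquad 4-a\le4\gamma.\tag{4}$$

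Let $\mathcal M$ be the class of sequences $g=(g_i)$ with $g_i(\mathbf y)=\mu_i\{\mathbf z:\mathbf y\le\mathbf z\}$, where the $\mu_i$ are measures on $\mathbb R^p$ of mass at most one. A single function is identified with a constant sequence. Thus $u_l(\mathbf y)=\mathbf U((\mathbf x_l-\mathbf y)/h_n)$ belongs to $\mathcal M$. The class $\mathcal D=\mathcal M-\mathcal M$ is convex and symmetric. For an interval of integers $I$, set

$$S_I(\phi)=\sum_{i\in I}\big(\phi_i(\mathbf X_i)-\mathbb E\phi_i(\mathbf X_i)\big).$$

As is usual under association (see Yu (1993)), we approximate by Lipschitz functions. For $g\in\mathcal M$ and $\delta>0$, let $g_i^{\pm\delta}(\mathbf y)=\int_0^1g_i(\mathbf y\pm v\delta(1,\dots,1))\,dv$. These sequences belong to $\mathcal M$, are $1/\delta$-Lipschitz, and satisfy

$$g^\delta\le g\le g^{-\delta},\qquad\mathbb E(g_i^{-\delta}-g_i^\delta)(\mathbf X_i)\le C\delta.\tag{5}$$

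Indeed, this is immediate for point masses $\mu_i$, and the general case follows by averaging.

Our first lemma adapts the splitting argument of Hoffmann-Jørgensen (1974).

**Lemma 3** *Let $1/\gamma<q<Q$ and $J\ge q$. Let $\phi\in\mathcal D$ and $|I|\le m$, and suppose that $\mathbb E|S_K(\phi)|\le\sigma\sqrt{|K|/m}$ for all intervals $K\subset I$. Then, for $x>0$,*

$$P(|S_I(\phi)|>x)\le C\big[(\sigma/x)^J+(m^\gamma/x)^q\big].$$

Proof: Increasing $J$ strengthens the claim, so let $J$ be an integer with $QJ/(J+2)\ge q$. Put $e(k,x)=(\sigma\sqrt{k/m}/x)^J+(k^\gamma/x)^q$. Since $J>2$ and $q\gamma>1$, we may fix $N\ge3$ such that $Ne(2k/N,x/(4J))\le e(k,x)/2$.

We prove $P(|S_K|>x)\le Ce(k,x)$ by induction on $k=|K|$. Only $k^\gamma\le x\le2k$ matters, so the case $k<N$ is trivial. Otherwise split $K$ into $N$ intervals $K_j$ with lengths between $k/(2N)$ and $2k/N$. If $|S_K|>x$, then either some $|S_{K_j}|$ exceeds $x/(4J)$, or at least $2J$ of them exceed $y=x/(2N)$. In the second case $J$ pairwise nonadjacent ones exceed $y$.

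Write $\phi=g-g'$, $\phi^+=g^{-\eta}-g'^{\eta}$ and $\phi^-=g^\eta-g'^{-\eta}$, and let

$$Z_j=\max_\pm\ \pm\sum_{i\in K_j}\big(\phi_i^\pm(\mathbf X_i)-\mathbb E\phi_i(\mathbf X_i)\big).$$

By (5), $Z_j\ge|S_{K_j}|$ and $\mathbb EZ_j\le\sigma\sqrt{k/m}+Ck\eta$. Apply (3) repeatedly to a product of $J$ nonadjacent variables $\min(1,Z_j/y)$, taking $\eta=\rho x/k$. The second case then has probability at most

$$C_N\big[(\sigma\sqrt{k/m}/x)^J+\rho^J+\rho^{-2}k^{4-a}x^{-4}\big].$$

By (4) and $x\le2k$, we have $k^{4-a}x^{-4}\le C(k^\gamma/x)^Q$. The choice $\rho=(k^\gamma/x)^{Q/(J+2)}$ bounds the display by $C_N'e(k,x)$. By induction, the first case has probability at most $Ce(k,x)/2$. Taking $C\ge2C_N'$ closes the induction. ■

Fix $q\in(1/\gamma,Q)$ and put

$$\beta=\frac{1-2\gamma}{2-2\gamma}<\beta'=\frac{q-2}{2q-2},\qquad w(\tau)=\min(\tau^\beta,\tau^{\beta'}).$$

**Lemma 4** *For $g\in\mathcal M$, $\delta>0$ and $|I|\le m$,*

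$$\|S_I(g^\delta-g^{2\delta})\|_2\le Cm^\gamma w(\delta m^{1-\gamma})\le C\sqrt m\,\delta^\beta.$$

Proof: Let $\tau=\delta m^{1-\gamma}$, and suppose first that $\tau\le1$. By (5), Lemma 3 applies with $\sigma=Cm\delta=Cm^\gamma\tau$. Together with Markov's inequality it gives $P(|S_I|>m^\gamma y)\le C\min(\tau/y,y^{-q})$. Integration against $2y\,dy$ yields $\mathbb ES_I^2\le Cm^{2\gamma}\tau^{2\beta'}$.

If $\tau>1$ and $\delta\le1$, cut $I$ into blocks of length $k=\lfloor\delta^{-1/(1-\gamma)}\rfloor$, the last one possibly shorter. By the first case, each block sum has variance $O(k^{2\gamma})$. By (3) and (4), its covariance with the total of the nonadjacent blocks is at most $C\delta^{-2}k^{2-a}\le Ck^{2\gamma}$. Hence $\mathbb ES_I^2\le Cmk^{2\gamma-1}\le Cm\delta^{2\beta}=Cm^{2\gamma}\tau^{2\beta}$. If $\delta>1$, (3) gives $\mathbb ES_I^2\le Cm$ directly. ■

In $L^2$, $S_I(g^\delta)$ tends to $S_I(g)$ as $\delta\to0$ and to $0$ as $\delta\to\infty$. Therefore

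$$S_I(g)=\sum_{j\in\mathbb Z}S_I\big(g^{2^j\delta}-g^{2^{j+1}\delta}\big),\tag{6}$$

and the terms with $j\ge0$ add up to $S_I(g^\delta)$. Take $\delta=1$, and use Lemma 4 for $j<0$ and (3) for $S_I(g^1)$. This gives $\|S_I(g)\|_2\le C\sqrt{|I|}$, so Lemma 3 always applies with $\sigma=C\sqrt m$.

Put $R_m=m^{1/2+\varepsilon}$. Taking $q$ close to $Q$ and $J$ large in Lemma 3, we obtain, for $\phi\in\mathcal D$, $|I|\le2m$ and any fixed $c>0$,

$$\begin{gathered}P(|S_I(\phi)|>x)\le C(m^\gamma/x)^{4-\varepsilon}\quad(x\ge cR_m),\\ \mathbb E\big[|S_I(\phi)|^3;|S_I(\phi)|>cR_m\big]\le Cm^{3\gamma},\qquad\mathbb E|S_I(\phi)|^3\le Cm^{3/2}.\end{gathered}\tag{7}$$

The same bounds hold for centered Gaussian variables of variance $O(m)$.

**Lemma 5** *Let $I_1,\dots,I_r$ be consecutive intervals of length at most $m$, and let $g,g'\in\mathcal M$. Then*

$$\sum_{j\ne j'}\mathrm{Cov}\big(S_{I_j}(g),S_{I_{j'}}(g')\big)\le Crm^{2\gamma}.$$

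*There is $c_0\in(0,\gamma)$ such that, when $g$ is replaced by $g^\delta$ with $\delta\le1$, the bound may be multiplied by $(\delta m^{1-\gamma})^{-c_0}$.*

Proof: Consider first two intervals of length $k$ at distance at least $k$, and expand both sums by (6). Take two terms with smoothing parameters $\tau k^{\gamma-1}$ and $\tau'k^{\gamma-1}$. By Lemma 4, (3) and (4), their covariance is bounded in absolute value by

$$Ck^{2\gamma}\min\big(w(\tau)w(\tau'),\,1/(\tau\tau')\big).$$

Let $b=(\beta+\beta')/2$. The geometric mean with weights $1/(1+b)$ and $b/(1+b)$ bounds this minimum by $\min(\tau,1/\tau)^{c_0}\min(\tau',1/\tau')^{c_0}$, for a sufficiently small $c_0>0$. Summing over the dyadic values of $\tau,\tau'$ bounds the covariance of the two sums by $Ck^{2\gamma}$. For $g^\delta$ only $\tau\ge\delta k^{1-\gamma}$ occurs, which gives the extra factor $(\delta k^{1-\gamma})^{-c_0}$.

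All covariances between individual summands are nonnegative. For $k=1,2,4,\dots$, the pairs of indices lying in different $I_j$ at a distance in $[2k,4k)$ are covered by $O(r\min(1,m/k))$ pairs of intervals as above. Pairs at distance one contribute $O(r)$. Since $0<2\gamma-c_0(1-\gamma)<2\gamma<1$, summation over $k$ proves both claims. ■

Let $Y_j$ be a vector of sums $S_{I_j}(\phi)$ with $\phi\in\mathcal D$. Repeated use of (2), followed by Lemma 5, gives

$$\Big|\mathbb Ee^{it\cdot\sum_jY_j}-\prod_j\mathbb Ee^{it\cdot Y_j}\Big|\le C|t|^2rm^{2\gamma}.\tag{8}$$

**Theorem 6** *The series defining $\Sigma$ converge. With $Y_I=(S_I(u_l))_{l\le s}$ and $\bar h_n=\int\min(1,h_n|\mathbf v|)\,d\mathbf U(\mathbf v)$,*

$$\big|\,|I|^{-1}\mathrm{Cov}(Y_I)-\Sigma\big|\le C\big(|I|^{2\gamma-1}+\bar h_n^\beta\big).$$

Proof: For constant sequences $g,g'$, let $r\to\infty$ in Lemma 5 and use stationarity to get

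$$\sum_j\min(|j|,k)\,\mathrm{Cov}(g(\mathbf X_0),g'(\mathbf X_j))\le Ck^{2\gamma}.$$

So the series of covariances has tails $O(k^{2\gamma-1})$, and its sum differs from $|I|^{-1}\mathrm{Cov}(S_I(g),S_I(g'))$ by $O(|I|^{2\gamma-1})$. Replacing the $u_l$ by the corresponding indicators changes each term by $O(\bar h_n)$, hence the sum by $O(k\bar h_n+k^{2\gamma-1})$. Optimize in $k$. ■

## 3. Smooth Test Functions

Call $G$ on $\mathbb R^d$ *$\ell$-smooth* if its derivatives of each order $j\ge0$ satisfy $|\partial^jG|\le C_j\ell^{-j}$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. If $G$ is $\ell$-smooth and $R\ge\ell$, integration by parts gives

$$G(y)\chi(y/R)=\int e^{it\cdot y}\widehat G_R(t)\,dt,\qquad|\widehat G_R(t)|\le C_jR^d(1+\ell|t|)^{-j}.\tag{9}$$

This bound uses only the derivatives of order at most $j$ on $|y|\le2R$.

In this section $Y=(S_I(\phi^1),\dots,S_I(\phi^d))$ with $\phi^l\in\mathcal D$, and $Z$ is centered Gaussian with the same covariance matrix. Put $\zeta_m=m$ if $a>3$, and $\zeta_m=m^{1/2+2\gamma+(d+3)\varepsilon}$ if $a<3$.

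**Lemma 7** *If $|I|\le m$ and $|\partial^jG|\le m^{(3-j)/2}$ for $3\le j\le d+3$, then $|\mathbb EG(Y)-\mathbb EG(Z)|\le C\zeta_m$.*

Proof: We may suppose that $m$ is a power of two and that $G$ vanishes to second order at $0$. Let $e_m$ be the supremum of the left side over all admissible $Y$ and $G$. Clearly $e_1\le C$.

Split $I$ into halves. Let $Y^*$ be the sum of independent copies of the two partial sums, and let $Z^*$ be its Gaussian counterpart. Translates of $G$ satisfy the hypothesis for $m/2$. Replacing one half at a time therefore gives $|\mathbb EG(Y^*)-\mathbb EG(Z^*)|\le2e_{m/2}$.

Let $R=R_m$. By (7), replacing $G$ by $G\chi(\cdot/R)$ changes each of the four expectations by $O(m^{3\gamma})$. Formula (9), applied to $G/R^3$ with $\ell=\sqrt m$, gives $\int|t|^2|\widehat G_R|\le Cm^{1/2+(d+3)\varepsilon}$. The characteristic functions of $Y$ and $Y^*$ differ by at most $C|t|^2m^{2\gamma}$ by (8). So do those of $Z$ and $Z^*$, by Lemma 5. Thus

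$$e_m\le2e_{m/2}+Cm^{1/2+2\gamma+(d+3)\varepsilon}.$$

The last exponent exceeds one if $a<3$. It is less than one if $a>3$ and $\varepsilon$ is small. The claim follows. ■

In particular, for $|I|\le m$,

$$|\mathbb Ee^{it\cdot Y}-\mathbb Ee^{it\cdot Z}|\le C\zeta_m|t|^3(1+|t|\sqrt m).\tag{10}$$

For $a<3$ this narrowly misses the rate we seek. The next lemma gains a power of $n$ by removing the Lipschitz part of the sum one block at a time, in the manner of Lindeberg.

**Lemma 8** *Let $a<3$ and $I=\{1,\dots,n\}$. There is $\kappa\in(0,\frac12-\gamma)$, depending only on $a$, such that, for $0<\eta\le\kappa/2$ and every $n^{1/2-\eta}$-smooth $G$,*

$$|\mathbb EG(Y)-\mathbb EG(Z)|\le Cn^{2\gamma-1-\kappa+2d\eta}.$$

Proof: It suffices to prove, for $S=tS_I(\phi)$ with $\phi=g-g'\in\mathcal D$ and $|t|\le n^{-1/2+\kappa}$, that

$$|\mathbb Ee^{iS}-e^{-\mathrm{Var}(S)/2}|\le Cn^{2\gamma-1-\kappa}.\tag{11}$$

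Indeed, cutting off $G$ at $R=n^{1/2+\eta}$ costs $O(n^{3\gamma-3/2})$ by (7). By (9), $\int|\widehat G_R|\le Cn^{2d\eta}$, and the frequencies with $d|t|>n^{-1/2+\kappa}$ contribute $O(1/n)$.

Put

$$\theta=(\tfrac12-\gamma)/6,\qquad\delta=n^{\gamma-1+\theta},\qquad r=\lceil n^{c_0\theta/2}\rceil,\qquad m=\lceil n/r\rceil.$$

Require $\kappa\le c_0\theta/4$, so that $t^2m\le C$. For an interval $K\subset I$, let $A_K=tS_K(g^\delta-g'^\delta)$ and $B_K=tS_K(\phi)-A_K$. Lemma 3, with $\sigma=Cn\delta$ and $q>3$, gives $\|B_K\|_3\le C|t|n^{\gamma+\theta}\le C$.

Split $I$ into consecutive intervals $I_1,\dots,I_r$ of length at most $m$. Set $V_k=B_I+\sum_{j\le k}A_{I_j}$, $v_k=\mathrm{Var}(V_k)$ and $\rho_k=e^{-(v_k-v_{k-1})/2}$. Then $V_r=S$, and Taylor's formula gives

$$|\mathbb Ee^{iV_0}-e^{-v_0/2}|\le C\|B_I\|_3^3\le Cn^{2\gamma-1-3\theta+3\kappa}.$$

We also have $v_k\le v_r+C$. Indeed, $V_k$ and $V_r$ agree on the first $k$ blocks, the remaining part of $V_k$ has bounded variance, and covariances across the cut are $O(t^2n^{2\gamma})=O(1)$ by Lemma 5. The products $\rho_{k+1}\cdots\rho_r$ are therefore bounded, and it remains to sum the errors $|\mathbb Ee^{iV_k}-\rho_k\mathbb Ee^{iV_{k-1}}|$.

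Fix $k$, write $A=A_{I_k}$ and $B=B_{I_k}$, and let $V'=V_k-A-B$. With $H=(e^{iA}-\rho_k)e^{iB}$, the $k$th error is at most $|\mathbb EH|+|\mathrm{Cov}(H,e^{iV'})|$.

Let $c_k$ be the covariance of $S_{I_k}(g+g')$ with $\sum_{j\ne k}S_{I_j}(g+g'+g^\delta+g'^\delta)$. Define $c_k^\delta$ in the same way, with $S_{I_k}(g^\delta+g'^\delta)$ in the first place. By (2),

$$v_k-v_{k-1}=\mathrm{Var}(A+B)-\mathrm{Var}(B)+O(t^2c_k^\delta).$$

Since $c_k^\delta\le Crm^{2\gamma}\le Cm$, we get $|1-\rho_k|\le Ct^2m$. Applying (10) to $A+B$ and to $B$ gives $|\mathbb EH|\le C(|t|^3\zeta_m+t^2c_k^\delta)$.

In the covariance, clip $A$ at $\pm|t|R_m$, at a cost $O(m^{3\gamma-3/2})$. Then $H$ has Lipschitz constant $Ct^2R_m$ in $S_{I_k}(g)$ and $S_{I_k}(g')$, and $C|t|$ in $S_{I_k}(g^\delta)$ and $S_{I_k}(g'^\delta)$. Hence (2) gives

$$|\mathrm{Cov}(H,e^{iV'})|\le C\big(|t|^3R_mc_k+t^2c_k^\delta+m^{3\gamma-3/2}\big).$$

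By both parts of Lemma 5, the sum of the errors is at most

$$Cn^{2\gamma-1+3\kappa}\big(n^{O(\varepsilon)}r^{1/2-2\gamma}+rn^{-c_0\theta}+r^2n^{-6\theta}\big).$$

As $\gamma>1/4$, the bracket is bounded by a negative power of $n$ when $\varepsilon$ is small. Choosing $\kappa$ small proves (11). ■

## 4. Finite Dimensional Distributions

We can now state the main result.

**Theorem 9** *Suppose $(B_1)$, $(B_2)$ and $(B_3)$ hold, with $a\ne3$.*

*(i) For some $\kappa'>0$,*

$$\Delta\big(\widetilde\alpha_n,N(b_n,\Sigma_n)\big)\le\begin{cases}Cn^{-1/2},&a>3,\\ Cn^{1-a/2-\kappa'},&2<a<3.\end{cases}$$

*(ii) If $(B_4)$ also holds, then*

$$\Delta\big(\widetilde\alpha_n,N(0,\Sigma)\big)\le C\big(n^{-\min(a-2,1)/2}+h_n^{\min(1-2/a,\,1/3)}+|b_n|\big).$$

**Remark 10** *Part (i) allows any $h_n\to0$. We do not claim that the power of $h_n$ in (ii) is optimal. Under the hypotheses of Azevedo and Oliveira, $|b_n|\le C\sqrt n\,h_n^2$ by their Theorem 4. Moreover, the cube root inequality, which follows from (2) and (5), makes the tails in the proof of Theorem 6 $O(1/k)$. For nonsingular $\Sigma$, their limit theorem thus holds with error $O(n^{-1/2}+h_n^{1/2}+\sqrt n\,h_n^2)$. This is $O(n^{-1/2})$ for their bandwidth of order $1/n$.*

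By Theorem 6, we may suppose $n$ so large that the eigenvalues of $\mathrm{Cov}(Y_I)$ lie between $c|I|$ and $C|I|$ whenever $|I|\ge C$. Put

$$W=Y_{\{1,\dots,n\}},\qquad Z\sim N(0,n\Sigma_n),\qquad\Delta_n=\Delta(W,Z).$$

Thus $\Delta_n$ is the left side of (i). Let $\bar y$ denote the sum of the coordinates of $y$.

From now on $m$ runs over the numbers $n2^{-j}\ge1$, $j\ge0$. Let $\mathcal P_m$ be the partition of $\{1,\dots,n\}$ into the blocks $\mathbb Z\cap((k-1)m,km]$, and let $\langle\cdot\rangle$ denote the average over $I\in\mathcal P_m$. We use three lengths and one error scale:

$$\ell_m=m^{1/2-\varepsilon},\qquad R_m=m^{1/2+\varepsilon},\qquad L_m=m^{1/2+2\varepsilon},\qquad\Pi_m=\sqrt{m/n}+\Delta_n.$$

The subscript is dropped from $\ell,R,L$ when $m$ is fixed.

Decoupling a block by (8) costs about $m^{2\gamma-1}$ at frequency $1/\ell$. We will show that this cost is incurred only when $W$ is near a face of the rectangle, which gains a factor $\Pi_m$. Nearness is measured by $\omega_{z,\lambda}(v)=(1+(v-z)^2/\lambda^2)^{-1}$. This function increases with $\lambda$, and

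$$|\omega_{z,\lambda}'|\le\omega_{z,\lambda}/\lambda,\qquad\omega_{z,\lambda}(v+y)\le C\omega_{z,\lambda}(v)\quad(|y|\le2\lambda).\tag{12}$$

Its upper level sets are intervals, so

$$\mathbb E\omega_{z,\lambda}(W_l)\le C\lambda/\sqrt n+\Delta_n\le C(\lambda/\sqrt m)\Pi_m\quad(\lambda\ge\sqrt m).\tag{13}$$

We begin with the blocks whose sums are large.

**Lemma 11** *Let $\Omega_I=\omega_{z,L+|Y_I|}(W_l)$. Uniformly in $l$ and $z$,*

$$\big\langle\mathbb E[\,|Y_I|\Omega_I;|Y_I|>R\,]\big\rangle\le Cm^{2\gamma-1/2+4\varepsilon}\Pi_m,\qquad\langle\mathbb E\Omega_I\rangle\le Cm^{4\varepsilon}\Pi_m.$$

Proof: Let $x\ge R$ and $p_x=(m^\gamma/x)^{4-\varepsilon}$. Take $\eta=cx/m$ with $c$ small. By (5), $M_I=\max_{k,\pm}|S_I(u_k^{\pm\eta})|$ is at least $|Y_I|-x/4$. Let $\xi_I$ be the function of $M_I$ that is $0$ below $x/2$, $1$ above $3x/4$, and linear in between. Then $\xi_I\ge1_{\{|Y_I|>x\}}$, and $\mathbb E\xi_I\le Cp_x$ by (7).

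The variable $\xi_I$ is $Cm/x^2$-Lipschitz in each observation. By (3) and (4), its covariance with the total of the nonadjacent $\xi_{I'}$ is at most $Cm^{4-a}x^{-4}\le Cp_x$. Its covariance with itself or a neighbor is at most $\mathbb E\xi_I$. Hence $\mathrm{Var}\langle\xi_I\rangle\le Cp_xm/n$. By (13), the range $x<|Y_I|\le2x$ contributes at most

$$2x\,\mathbb E\big[\langle\xi_I\rangle\,\omega_{z,L+2x}(W_l)\big]\le Cx\Big(p_x\frac{L+x}{\sqrt m}+\sqrt{p_x}\Big)\Pi_m.$$

The sum over $x=R,2R,4R,\dots$ has the order of its first term, and $p_R\le m^{4\gamma-2+\varepsilon}$. This proves the first bound. The second follows from the first and (13). ■

Let $\Psi_m(v)=\int_z^v\omega_{z,L_m}$, and define the localized covariance

$$\nu_m=\sup_{l,z}\frac1m\big\langle\mathrm{Cov}\big(\bar Y_I,\Psi_m(W_l-Y_{I,l})\big)\big\rangle.$$

Note that $\nu_n=0$. By association, widening the weight $\omega$ can only increase these covariances. This lets us pass from one block length to the next.

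**Lemma 12** *For $m\le m_1\le n$, with $k$ running over the block lengths,*

$$\nu_m\le C\nu_{m_1}+C\sum_{m\le k<m_1}k^{2\gamma-1+6\varepsilon}\Pi_k.$$

Proof: The product of the factors $1+Cm^{-\varepsilon}$ over all block lengths is bounded, so it is enough to prove

$$\nu_m\le(1+Cm^{-\varepsilon})\nu_{2m}+Cm^{2\gamma-1+6\varepsilon}\Pi_m.\tag{14}$$

Let $K\in\mathcal P_{2m}$ have halves $I,I'\in\mathcal P_m$. Write $Y=Y_I$, $Y'=Y_{I'}$, $V=W_l-Y_{K,l}$, $\Psi=\Psi_m$ and $\omega=\Psi'$. The covariances belonging to $I$ and $I'$ add up to

$$\mathrm{Cov}(\bar Y_K,\Psi(V))+\mathbb E\,\bar Y[\Psi(V+Y_l')-\Psi(V)]+\mathbb E\,\bar Y'[\Psi(V+Y_l)-\Psi(V)].$$

We treat the second term, the third being symmetric. Let $T$ clip each coordinate at $\pm R$, and put $\Phi(y,y',v)=\overline{Ty}\,[\Psi(v+Ty_l')-\Psi(v)]$.

For $|y|\le M$ we have $|\Psi(v+y)-\Psi(v)|\le CL\,\omega_{z,L+M}(v)$. To see this, use $|\Psi|\le CL$ if $|v-z|\le2(L+M)$, and the mean value theorem otherwise. Take $M=\max(|Y|,|Y'|)$. By (12), replacing the second term by $\mathbb E\Phi(Y,Y',V)$ costs at most $CL\,\mathbb E[M\omega_{z,L+M}(W_l);M>R]$. By Lemma 11, the average of this over $K$ is at most $Cm^{2\gamma+6\varepsilon}\Pi_m$.

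Let $V^*$ be a copy of $V$ independent of $(Y,Y')$. As in Hoeffding's identity,

$$\mathbb E\Phi(Y,Y',V)-\mathbb E\Phi(Y,Y',V^*)=\int\mathrm{Cov}\big(\partial_v\Phi(Y,Y',v),1_{\{V>v\}}\big)\,dv.$$

By (12), $\partial_v\Phi$ is $C(R/L)\omega(v)$-Lipschitz in each coordinate of $(y,y')$. The vector $(Y,Y',V)$ is associated, so (2) bounds the integral by

$$Cm^{-\varepsilon}\int\omega(v)\,\mathrm{Cov}(\bar Y_K,1_{\{V>v\}})\,dv=Cm^{-\varepsilon}\,\mathrm{Cov}(\bar Y_K,\Psi(V)).$$

For fixed $v$, (2), Lemma 5 and (7) give

$$|\mathbb E\Phi(Y,Y',v)|\le C\omega(v)\big(\mathrm{Cov}(\bar Y,Y_l')+R\,|\mathbb E\overline{TY}|\big)\le Cm^{2\gamma}\omega(v).$$

Moreover $\omega(V)\le C(\Omega_I+\Omega_{I'})$. By Lemma 11, the average of $\mathbb E\Phi(Y,Y',V^*)$ is at most $Cm^{2\gamma+4\varepsilon}\Pi_m$.

Finally, $\Psi_{2m}-\Psi_m$ is nondecreasing, so $\mathrm{Cov}(\bar Y_K,\Psi_m(V))\le\mathrm{Cov}(\bar Y_K,\Psi_{2m}(V))$. Averaging over $K$ and dividing by $2m$ gives (14). ■

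We now split the indicator of a rectangle into frequency bands. Let $\psi$ be a real, even Schwartz function on $\mathbb R^s$ such that $\int e^{it\cdot y}\psi(y)\,dy$ equals $1$ for $|t|\le1$ and $0$ for $|t|\ge2$. Write $\psi_\ell=\ell^{-s}\psi(\cdot/\ell)$. For a bounded rectangle $A$, put

$$G_m=1_A*\psi_{\ell_m},\qquad H_m=G_m-G_{2m}.$$

**Lemma 13** *Uniformly in $A$ and $m<n$, $|\mathbb EH_m(W)|\le Cm^{O(\varepsilon)}(m^{2\gamma-1}\Pi_m+\nu_m)$.*

Proof: Write $H=H_m$. In what follows, $z$ runs over the two endpoints of the $l$th side of $A$. Let $\varrho(v)=\min_{l,z}|v_l-z|$ and $\Omega(v)=\sum_{l,z}\omega_{z,L}(v_l)$. The kernel defining $H$ has integral zero, and $\partial_l1_A$ is carried by two faces. Hence, for every $j\ge0$,

$$|H(v)|\le C_j(1+\varrho(v)/\ell)^{-j},\qquad|\partial^j\partial_lH(v)|\le C_j\ell^{-j-1}\sum_z\omega_{z,\ell}(v_l).\tag{15}$$

For $I\in\mathcal P_m$, put $Y=Y_I$, $V=W-Y$ and $\Phi(y,v)=H(y+v)\chi(y/R)$. Since $|H|\le C\Omega$, Lemma 11 gives

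$$|\mathbb EH(W)-\langle\mathbb E\Phi(Y,V)\rangle|\le Cm^{2\gamma-1+4\varepsilon}\Pi_m.$$

Expand $\Phi(y,v)=\int e^{it\cdot y}\widehat\Phi(t,v)\,dt$. By (9), (12) and (15),

$$|\partial_{v_l}\widehat\Phi(t,v)|\le CR^s\ell^{-1}(1+\ell|t|)^{-s-2}\sum_z\omega_{z,L}(v_l).$$

Apply (2) to $e^{it\cdot Y}$ and $\widehat\Phi(t,V)$. The dominating functions are multiples of $|t|\bar Y$ and of $\sum_{l,z}\Psi_m(V_l)$. Writing $\Phi_I(v)=\mathbb E\Phi(Y,v)$ and integrating in $t$, we get

$$\big\langle|\mathbb E\Phi(Y,V)-\mathbb E\Phi_I(V)|\big\rangle\le C(R/\ell)^s\ell^{-2}m\,\nu_m=Cm^{O(\varepsilon)}\nu_m.$$

By (12) and Lemma 11, $\langle\mathbb E\Omega(V)\rangle\le Cm^{4\varepsilon}\Pi_m$. It therefore remains to show that

$$|\Phi_I(v)|\le Cm^{2\gamma-1+O(\varepsilon)}\Omega(v).\tag{16}$$

If $\varrho(v)\ge4R$, this follows from (15) with $j$ large, because $R/\ell=m^{2\varepsilon}$.

Otherwise $\Omega(v)\ge c$. Replace $A$ by $A\cap(v+[-3R,3R]^s)$, which changes $\Phi_I(v)$ by $O(1/m)$ since $\psi$ decreases rapidly. Then remove the cutoff $\chi$, at a cost $O(m^{2\gamma-1})$ by (7). The new $H$ has Fourier transform bounded by $CR^s$ and supported where $1/(2\ell)\le|t|\le2/\ell$. Thus

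$$|\Phi_I(v)|\le Cm^{2\gamma-1}+C(R/\ell)^s\sup_{1/(2\ell)\le|t|\le2/\ell}|\mathbb Ee^{it\cdot Y}|.$$

For bounded $m$ this proves (16). For large $m$, split $I$ into $\lceil m^{3\varepsilon}\rceil$ intervals of nearly equal length $k$. Then $k|t|^2\asymp m^{-\varepsilon}$. By Taylor's formula, (7) and nondegeneracy, each piece has characteristic function of modulus at most $1-cm^{-\varepsilon}$. Now (8) gives

$$|\mathbb Ee^{it\cdot Y}|\le e^{-cm^{2\varepsilon}}+Cm^{2\gamma-1+5\varepsilon},$$

and (16) follows. ■

Proof: **(of Theorem 9)** We first recall the standard smoothing argument. Let $\mu$ be the difference of the laws of $W$ and $Z$, and let $\Delta'=\sup_A|\int G_{m_0}\,d\mu|$ for a block length $m_0$. Take a random vector $\xi$ whose characteristic function vanishes for $|t|\ge1$, and choose $b$ with $P(|\xi|\le b)=3/4$.

With $\ell=\ell_{m_0}$, convolution by $\psi_\ell$ leaves the law of $\ell\xi$ unchanged. Hence $|\mathbb E\mu(A-\ell\xi)|\le\Delta'$ for every $A$. Apply this to rectangles enlarged or shrunk by $b\ell$. The Gaussian mass of the resulting shells is $O(\ell/\sqrt n)$, so

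$$\tfrac34\Delta_n\le\Delta'+\tfrac14\Delta_n+C\sqrt{m_0/n}.$$

Write $G_{m_0}=G_{m_1}+\sum_{m_0\le m<m_1}H_m$. All moments of the kernel defining $H_m$ vanish. Taylor's formula for the Gaussian density therefore gives $|\mathbb EH_m(Z)|\le C_j(\ell_m/\sqrt n)^j$ for every $j$, and these terms total $O(1/n)$. Lemmas 12 and 13 give

$$\sum_{m_0\le m<m_1}|\mathbb EH_m(W)|\le Cn^{O(\varepsilon)}\nu_{m_1}+C\sum_{m_0\le m<m_1}m^{2\gamma-1+O(\varepsilon)}\big(\sqrt{m/n}+\Delta_n\big).$$

For small $\varepsilon$, the coefficient of $\Delta_n$ is at most $Cm_0^{\gamma-1/2}$, with $C$ independent of $m_0$. Choose $m_0$ between a sufficiently large constant and its double. This term is then absorbed on the left, a device familiar from Götze (1991). We obtain

$$\Delta_n\le C\Big(\sup_A\Big|\int G_{m_1}d\mu\Big|+n^{O(\varepsilon)}\nu_{m_1}+\frac1{\sqrt n}\sum_{m\le m_1}m^{2\gamma-1/2+O(\varepsilon)}\Big).\tag{17}$$

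*The case $a>3$.* Take $m_1=n$. Then $\nu_{m_1}=0$, and the last sum in (17) is bounded for small $\varepsilon$, as $\gamma<1/4$.

For the first term we use an expansion of the type of Bergström (1951). Let $P_1,P_2$ be the laws of the sums over the two halves of the sample, and let $N_1,N_2$ be their Gaussian counterparts. Then

$$\mu=(P_1-N_1)*N_2+N_1*(P_2-N_2)+\Lambda,$$

where

$$\Lambda=(P_W-P_1*P_2)-(P_Z-N_1*N_2)+(P_1-N_1)*(P_2-N_2).$$

The functions $G_n*N_j$ are $\sqrt n$-smooth, so by Lemma 7 the first two terms contribute $O(n^{-1/2})$. By (8), Lemma 5 and (10), the Fourier transform of $\Lambda$ is bounded by

$$C|t|^2n^{2\gamma}+Cn^2|t|^6(1+|t|\sqrt n)^2.$$

Cutting off $G_n$ at $R_n$ and using (7) and (9), we find $|\int G_n\,d\Lambda|\le Cn^{2\gamma-1+O(\varepsilon)}\le Cn^{-1/2}$. This proves (i) for $a>3$.

*The case $a<3$.* With $\kappa$ from Lemma 8, let $\eta=\kappa/(4s+10)$ and $\varepsilon\le\eta/4$, and choose $m_1\in[n^{1-\eta},2n^{1-\eta})$. The function $G_{m_1}$ is $n^{1/2-\eta}$-smooth. By Lemma 8, the first term of (17) is $O(n^{2\gamma-1-\kappa/2})$.

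To bound $\nu_{m_1}$, take $I\in\mathcal P_{m_1}$ and $V=W_l-Y_{I,l}$. Then $\mathrm{Var}(V)\ge cn$ for large $n$. Since $n^{1/2-\eta}\le L_{m_1}\le C\sqrt n$, the function $n^{-1}y\,\chi(y/\sqrt n)\Psi_{m_1}(v)$ is $n^{1/2-\eta}$-smooth. Apply Lemma 8 to the pair $(\bar Y_I/s,V)$. This is allowed because the members of $\mathcal D$ may depend on the index. After multiplication by $n$, removing the cutoff costs $O(n^{3\gamma-1/2})$ by (7). Gaussian integration by parts now gives

$$\mathrm{Cov}(\bar Y_I,\Psi_{m_1}(V))\le C\,\mathrm{Cov}(\bar Y_I,V)\,\frac{L_{m_1}}{\sqrt n}+Cn^{2\gamma-\kappa+4\eta}.$$

By Lemma 5, $\nu_{m_1}\le Cn^{-1/2}m_1^{2\gamma-1/2+2\varepsilon}+Cn^{2\gamma-1-\kappa/2}$. Therefore (17) yields

$$\Delta_n\le Cn^{2\gamma-1+O(\varepsilon)}\big(n^{-\eta(2\gamma-1/2)}+n^{-\kappa/2}\big).$$

Since $\gamma>1/4$ and $2\gamma-1=1-a/2$, a sufficiently small $\varepsilon$ proves (i).

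For (ii), nonsingularity gives $\Delta(N(b_n,\Sigma_n),N(0,\Sigma))\le C(|b_n|+|\Sigma_n-\Sigma|)$. Apply Theorem 6, noting that $\bar h_n\le Ch_n$ by $(B_4)$. Finally, $\beta=1-2/a$ for $a<3$, while $\beta>1/3$ and $2\gamma-1<-1/2$ for $a>3$. ■

## 5. Optimality of the Rates

Take $p=s=1$. The order $n^{-1/2}$ cannot be improved even for independent observations: when $h_n=0$, $\widetilde\alpha_n$ has atoms of that size. The next result shows that the order $n^{1-a/2}$ is also attained, whatever smoothing is used. In particular, the rate $n^{-1/2}$ fails for every $a<3$.

**Theorem 14** *For each $a\in(2,3)$ there is a strictly stationary associated sequence, uniformly distributed on $[-1,1]$ and with $\mathrm{Cov}(X_0,X_k)\asymp k^{-a}$, having the following property. At the point $x_1=0$, for every kernel and every $h_n\to0$,*

$$\Delta(\widetilde\alpha_n,N(0,\Sigma))\ge cn^{1-a/2}\quad\text{for all large }n.$$

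Proof: Let $\varphi$ be smooth, supported in $[-1,1]$ and constant on $[-\frac12,\frac12]$, with $0\le\varphi\le\varphi(0)\neq0$ and $|\varphi'|\le\frac14$. Put $\varphi_j(x)=2^{-j}\varphi(2^jx)$ for $j\ge0$. At most one $\varphi_j'$ is nonzero at any point.

Let $(\sigma_{j,i})_{i\in\mathbb Z}$, $j\ge0$, be independent, stationary, symmetric Markov chains on $\{-1,1\}$, with one-step correlations $\rho_j=\exp(-2^{-4j/a})$. Each chain is associated, because its next state is a nondecreasing function of the present state and an independent uniform variable. The random function

$$\Theta_i(x)=\frac{1+x}2-\sum_j\sigma_{j,i}\varphi_j(x),\qquad|x|\le1,$$

is a distribution function with density between $\frac14$ and $\frac34$.

Let $X_i=\Theta_i^{-1}(V_i)$, where the $V_i$ are uniform on $[0,1]$ and independent of each other and of the chains. Each $X_i$ is nondecreasing in $V_i$ and in the $\sigma_{j,i}$. So the sequence is stationary and associated, with uniform marginals. For $k\ge1$,

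$$\mathrm{Cov}(1_{\{X_0\le x\}},1_{\{X_k\le y\}})=\sum_j\rho_j^k\varphi_j(x)\varphi_j(y).\tag{18}$$

Integration gives $\mathrm{Cov}(X_0,X_k)=(\int\varphi)^2\sum_j2^{-4j}\rho_j^k\asymp k^{-a}$.

The expression (18) is largest at $x=y=0$, where its value is $r_k\asymp k^{-a/2}$. The covariance at lag $k$ of the summands in (1) is an average of (18), hence at most $r_k$. Their variance is at most $\frac14$, while $\Sigma=\frac14+2\sum_{k\ge1}r_k$. Consequently

$$\Sigma-\Sigma_n\ge2\sum_{k\ge n}r_k\ge cn^{1-a/2}.$$

Thus $N(b_n,\Sigma_n)$ gives the interval $[b_n-1,b_n+1]$ at least $cn^{1-a/2}$ more mass than $N(0,\Sigma)$ does. By Theorem 9 (i), the distance from $\widetilde\alpha_n$ to $N(b_n,\Sigma_n)$ is of smaller order. ■

**Remark 15** The construction works for every $a>2$, so the summands of (1) may have covariances of order $k^{-b}$ with $b=a/2$. For $1<b<2$, general bounded associated sequences with this decay can converge much more slowly than in Theorem 9.

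To see this, let $T_j$ be independent nonnegative integers with $P(T_j>k)=(k+2)^{-b-1}$. Let $\xi_i$ be the indicator that $T_j>i-j$ for some $j\le i$. This sequence is stationary and associated, with $\pi=P(\xi_0=0)>0$. Its covariances are $O(k^{-b})$, since $\xi_k$ agrees with a function of $T_1,\dots,T_k$ outside an event of probability $O(k^{-b})$.

Put $y=\sqrt n\log n$. For $j\le n/2$, the event $T_j\ge\lceil2y/\pi\rceil$ creates a run that contributes at least $2y$ to the centered sum. By Chebyshev's inequality and association, the other terms then total more than $-y$ with conditional probability at least $\frac12$. By Bonferroni's inequality, the centered sum exceeds $y$ with probability at least $cny^{-b-1}$, whereas the Gaussian tail is negligible. The distance to normality is therefore at least $cn^{-(a-2)/4}(\log n)^{-b-1}$.

## Bibliography

Azevedo, C. and Oliveira, P. E. (2000). Kernel-type estimation of bivariate distribution function for associated random variables. In *New Trends in Probability and Statistics*, 17–25.

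Azevedo, C. and Oliveira, P. E. (n.d.). Simulation results of finite dimensional distributions of the empirical process.

Bergström, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.*, **34**, 1–34.

Birkel, T. (1988). On the convergence rate in the central limit theorem for associated processes. *Ann. Probab.*, **16**, 1685–1698.

Bulinski, A. V. (1995). Rate of convergence in the central limit theorem for fields of associated random variables. *Theory Probab. Appl.*, **40**, 136–144.

Cai, Z. and Roussas, G. (1999). Berry–Esseen bounds for smooth estimator of a distribution function under association. *J. Nonparametr. Statist.*, **11**, 79–106.

Demichev, V. P. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. *Theory Probab. Appl.*, **58**, 675–683.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

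Goldstein, L. and Wiroonsri, N. (2018). Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. *Ann. Inst. H. Poincaré Probab. Statist.*, **54**, 385–421.

Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.*, **19**, 724–739.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.*, **52**, 159–186.

Jirak, M. (2026). Optimal nonuniform Berry–Esseen bound with sharp weak dependence. arXiv:2612.00524.

Louhichi, S. (2001). Rates of convergence in the CLT for some weakly dependent random variables. *Teor. Veroyatnost. i Primenen.*, **46**, 345–364.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In Y. L. Tong (ed) *Inequalities in Statistics and Probability*, IMS Lecture Notes - Monograph Series **5**, 127–140.

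Wood, T. E. (1983). A Berry–Esseen theorem for associated random variables. *Ann. Probab.*, **11**, 1042–1047.

Yu, H. (1993). A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences. *Probab. Theory Related Fields*, **95**, 357–370.
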